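\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jb}{\mathbf{j}}
\newcommand{\qn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{Sharp low-rank approximability of parametrized systems with nonlinearities of finite smoothness}
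\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the decay of the singular values of the matrix that collects $n$ solutions of $A(\xi)x+g(x)=b(\xi)$, where $\xi$ has $p$ entries and $g$ is monotone and acts componentwise. Sutti and Vanzan proved algebraic decay for entire nonlinearities, with a constant depending on the individual system. We assume only that $g$ is of class $C^\nu$, $\nu>1$, and prove that $\sigma_\ell\le C\sqrt n\,\ell^{-\nu/2-\nu/p}$, with a constant independent of the size of the system. The exponent is optimal for every $\nu$ and $p$. It exceeds the exponent $1/2+\nu/p$ given by the regularity of the solution map, and the rate $\ell^{-\nu/2}$ persists for infinitely many parameters. For finite element discretizations of semilinear diffusion problems with rough coefficients in dimension $d=2$, or $d=3$ with $\nu<5$, we obtain every exponent below $1/2+(\nu+1)/d$ uniformly in the mesh size, and show that this threshold is optimal.
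\end{abstract}

\section{Introduction}
We study the parametrized nonlinear system
\begin{equation}\label{eq:system}
A(\xi)x(\xi)+g(x(\xi))=b(\xi),\qquad \xi\in\Gamma,
\end{equation}
where $A(\xi)\in\R^{m\times m}$ is positive definite, $b(\xi)\in\R^m$, and $g(x)=(g_1(x_1),\dots,g_m(x_m))$ with nondecreasing scalar functions $g_j$. The typical parameter set is $\Gamma=[-1,1]^p$. Given samples $\xi^{1},\dots,\xi^{n}\in\Gamma$, low-rank solvers and reduced order models replace the solution matrix $X=[x(\xi^1)|\cdots|x(\xi^n)]$ by a matrix of small rank $\ell$. The singular values of $X$ dictate the accuracy that such methods can reach.

Kressner and Tobler \cite{KT} bounded these singular values for linear systems, and Sutti and Vanzan \cite[Thm.~3.2]{SV} treated the nonlinear case. They assume that $A$ is affine and symmetric, that $g$ is coercive, and that $b$ and all the $g_j$ are \emph{entire} functions. For every $s\in(0,1]$, the best $\ell$-term Chebyshev approximation of $\xi\mapsto x(\xi)$ then yields a matrix $\widetilde X$ of rank at most $\ell$ with
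\begin{equation}\label{eq:SV}
\|X-\widetilde X\|_\F\le C_s\sqrt n\,(\ell+1)^{-(1/s-1)} .
\end{equation}
They also point out that the rate $\exp(-c\ell^{1/p})$ follows from \cite[Ch.~3]{ABW}. The constants stem from a compactness argument and depend on the individual system. Their dependence on $m$ matters, because the rank of $X$ never exceeds $m$.

Holomorphy also underlies the theory of rates that do not deteriorate as $p$ grows \cite{CCS,CDacta}. Cohen and DeVore \cite{CD} showed that a holomorphic map sends a set with Kolmogorov widths $O(\ell^{-\gamma})$ to a set with widths $O(\ell^{-\beta})$ for all $\beta<\gamma-1$. Li and Zhang \cite{LZ} recently extended this to all $\beta<\gamma$. For semilinear equations, holomorphy has been relaxed to Gevrey regularity in \cite{CL,HSS}.

None of these results applies to a nonlinearity of finite smoothness, such as $|t|^{\nu-1}t$ with a noninteger power, the penalty $\max(t,0)^\nu$, or a spline. If $g\in C^\nu$, the solution map is of class $C^\nu$ and in general no better. The known estimates for functions of this regularity \cite{GH,GL} give an error of order $\ell^{-\nu/p}$ and singular values of order $\ell^{-1/2-\nu/p}$. To recover \eqref{eq:SV} in this way one needs $p(1/s-1)$ derivatives. We show that, because $g$ acts componentwise, $2/s-1$ derivatives suffice for every $p$ and every $s<1$.

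\subsection{Contributions}
Our first contribution is Theorem~\ref{thm:main}. For $g\in C^\nu$ with any real $\nu>1$, it gives
\begin{equation}\label{eq:intro}
\|X-\widetilde X\|_\F\le C\sqrt n\,\ell^{-\frac{\nu-1}{2}-\frac\nu p},\qquad
\sigma_\ell(X)\le C\sqrt n\,\ell^{-\frac\nu2-\frac\nu p},
\end{equation}
with $C$ independent of $m$, $n$ and the samples. The error is in fact controlled in every column, and $A$ need be neither affine nor symmetric. Taking $\nu$ large recovers \eqref{eq:SV} for all $s$. If the term $\nu/p$ is dropped, the constant is also independent of $p$, and the data need no regularity in $\xi$. In this form the theorem gives the conclusion of \cite[Thm.~1.1]{LZ} for \eqref{eq:system} without holomorphy.

Our second contribution concerns finite element systems, in which the nonlinearity is scaled by quadrature weights. Theorem~\ref{thm:fem} gives mesh-independent error bounds of every order below $(\nu+1)/d$, for merely measurable diffusion coefficients and any number of parameters.

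Our third contribution consists of matching lower bounds (Theorem~\ref{thm:lower}). They show that, for $\nu>1$, estimate \eqref{eq:SV} holds uniformly over our class of $C^\nu$ nonlinearities if and only if
\begin{equation}\label{eq:threshold}
\nu\ge\frac{p}{p+2}\Big(\frac2s-1\Big).
\end{equation}
We also show that best $\ell$-term Chebyshev approximation cannot exceed the exponent $\nu/p$.

We do not improve the rate $\exp(-c\ell^{1/p})$, which is asymptotically faster than \eqref{eq:intro} when $p$ is fixed and the solution maps are uniformly bounded on a common complex neighborhood of $\Gamma$. Our lower bounds use entire functions, so the hypotheses of \cite{SV} alone do not provide such a neighborhood, even under uniform $C^\nu$ bounds.

\subsection{Outline of the paper}
Section~\ref{sec:problem} states the assumptions. Section~\ref{sec:lowrank} introduces a quasi-norm that measures rank and smoothness together, and proves \eqref{eq:intro} by a fixed-point argument. Section~\ref{sec:fem} treats finite elements, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} lists open questions. The longer computation behind Section~\ref{sec:fem} is in Appendix~\ref{app}.

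\subsection{Notation}
The Euclidean norm is $\|\cdot\|_2$ and the Hadamard product is $\odot$. For a linear map $T$ between Euclidean spaces and $q>0$, we set $\|T\|_{S_q}=(\sum_i\sigma_i(T)^q)^{1/q}$. For a bounded function $y$ from $\Gamma$ to a normed space $E$, the Kolmogorov width of its range is
\[
d_\ell(y)=\inf_{Y\subset E,\ \dim Y\le\ell}\ \sup_{\xi\in\Gamma}\dist_E(y(\xi),Y).
\]

Throughout, $\nu>1$, $k=\lceil\nu\rceil-1$ and $\omega=\min\{1,\nu-1\}$. For a map $\psi$ on a convex set, $\|\psi\|_{C^\nu}$ is the maximum of the numbers $\sup\|D^i\psi\|$, $0\le i\le k$, and of the H\"older constant of $D^k\psi$ with exponent $\nu-k\in(0,1]$. We write $\|\psi\|_{C^0}=\sup\|\psi\|$, without requiring continuity. Two cases are handled simultaneously, indexed by $\varrho\in\{0,\nu\}$:
\begin{itemize}
\item if $\varrho=\nu$, then $\Gamma=[-1,1]^p$ and constants may depend on $p$;
\item if $\varrho=0$, then $\Gamma$ is an arbitrary set, no constant depends on it, and $\varrho/p=0$.
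\end{itemize}
We use three standard facts for functions with values in normed spaces. They are trivial for $\varrho=0$. For $\varrho=\nu$ they follow from the Leibniz rule, the chain rule and piecewise Taylor expansion on a uniform grid, with constants depending only on $p$ and $\nu$.
\begin{itemize}
\item[(H1)] If $B$ is bilinear, then $\|B(\psi,\psi')\|_{C^\varrho}\le C\|B\|\|\psi\|_{C^\varrho}\|\psi'\|_{C^\varrho}$.
\item[(H2)] If $\|\psi\|_{C^\varrho}\le1$ and $\|G\|_{C^\nu}\le M$ on the unit ball, then $\|G\circ\psi\|_{C^\varrho}\le CM$.
\item[(H3)] For $\ell\ge1$, $d_\ell(\psi)\le C\ell^{-\varrho/p}\|\psi\|_{C^\varrho}$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}
Fix a symmetric positive definite matrix $K$. Let $V$ and $V'$ be $\R^m$ with the norms $\|K^{1/2}v\|_2$ and $\|K^{-1/2}v\|_2$. The choice $K=I$ corresponds to \eqref{eq:SV} and \eqref{eq:intro}, while other choices accommodate ill-conditioned matrices $A(\xi)$. We collect the data in $\cA(\xi)=(A(\xi),b(\xi))$ and norm such pairs by $\|A\|_{V\to V'}+\|b\|_{V'}$.

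\begin{assumption}[Approximability of the data]\label{ass:data}
There are $\gamma,\Lambda>0$ such that, for every integer $N\ge0$, some map $\cA_N$ with values in a linear space of dimension at most $N$ satisfies
\[
\|\cA-\cA_N\|_{C^\varrho}\le\Lambda(N+1)^{-\gamma}.
\]
\end{assumption}

For $\varrho=0$ this is a bound on the Kolmogorov widths of the data, as in \cite{CD,LZ}. If $A$ is affine and $b$ is entire, as in \cite{SV}, or if both are merely $C^\infty$ on $[-1,1]^p$, it holds with $\varrho=\nu$ for every $\gamma$. Indeed, one can truncate the Chebyshev series of $\cA$: its coefficients decay faster than any power of the degree, whereas the $C^\nu$ norms of the Chebyshev polynomials grow polynomially. The resulting $\Lambda$ depends only on $p,\nu,\gamma$ and the norms of finitely many derivatives of $\cA$.

\begin{assumption}[Well-posedness]\label{ass:wp}
There is $\alpha>0$ such that $v^\top A(\xi)v\ge\alpha\|v\|_V^2$ for all $v$ and $\xi$. Each $g_j\in C^1(\R)$ is nondecreasing, and $g_j(0)=0$.
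\end{assumption}

The last condition is a normalization, since $g(0)$ can be moved into $b$. The left-hand side of \eqref{eq:system} is continuous and strongly monotone, so there is a unique solution. Testing the equation with $x(\xi)$ gives
\[
\|x(\xi)\|_V\le R\coloneqq\Lambda/\alpha .
\]

\begin{assumption}[Smoothness of the nonlinearity]\label{ass:g}
We have $K\succeq I$, and $\|g_j\|_{C^\nu}\le M$ on $[-R-1,R+1]$ for $j=1,\dots,m$.
\end{assumption}

It suffices to bound the widths $d_\ell(x)$ in $V$. Let $\widetilde X$ be obtained by projecting the columns of $X$, orthogonally in $V$, onto an optimal subspace. Then $\widetilde X$ has rank at most $\ell$, each column has error at most $d_\ell(x)$, and by the Eckart--Young theorem
\begin{equation}\label{eq:EY}
\sqrt\ell\,\sigma_{2\ell}(K^{1/2}X)\le\|K^{1/2}(X-\widetilde X)\|_\F\le\sqrt n\,d_\ell(x).
\end{equation}

\section{Low-rank approximability}\label{sec:lowrank}
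We will show that, locally in $\xi$, the solution is the image of a $C^\varrho$ function under a fixed linear map with decaying singular values. Each of the two factors contributes one term to the exponent in \eqref{eq:intro}.

Fix $\beta>0$, and set $q=1/\beta$ and $\tau=1/\max\{1,\beta+\frac12\}$. For a function $y$ from $\Gamma$ to a Euclidean space $E$, define
\[
\qn{y}_E=\inf\big\{\|T\|_{S_q}\|\psi\|_{C^\varrho}\ :\ y=T\psi,\ \ \psi\colon\Gamma\to Z,\ \ T\colon Z\to E\text{ linear}\big\},
\]
where $Z$ ranges over all finite-dimensional Euclidean spaces. Directly from the definition,
\begin{equation}\label{eq:basic}
\|y\|_{C^\varrho}\le\qn y_E\le(\dim E)^\beta\|y\|_{C^\varrho},\qquad \qn{Ly}_{E'}\le\|L\|\,\qn y_E
\end{equation}
for every fixed linear map $L\colon E\to E'$. A constant function $v$ has $\qn v_E=\|v\|_E$.

\begin{lemma}\label{lem:calc}
The following hold, with constants independent of the Euclidean spaces involved.
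\begin{itemize}
\item[(i)] $\qn{\sum_iy_i}^\tau\le\sum_i\qn{y_i}^\tau$, for finite sums and for series converging in $C^\varrho$.
\item[(ii)] If the maps $L(\xi)\colon E\to E'$ lie in a linear space of dimension at most $N$, then $\qn{Ly}_{E'}\le CN^\beta\|L\|_{C^\varrho}\qn y_E$.
\item[(iii)] On $\R^m$ with the Euclidean norm, $\qn{y\odot y'}_2\le C\qn y_2\qn{y'}_2$.
\item[(iv)] For $\ell\ge1$, $d_{2\ell}(y)\le C\ell^{-\beta-\varrho/p}\qn y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\bar q=\min\{q,2\}$, so that $1/\tau=1/\bar q+1/2$. A block row $T=[T_1,T_2,\dots]$ satisfies $TT^*=\sum_iT_iT_i^*$, whence
\begin{equation}\label{eq:row}
\|T\|_{S_q}^{\bar q}\le\sum_i\|T_i\|_{S_q}^{\bar q}.
\end{equation}
For $q\ge2$ this is the triangle inequality in $S_{q/2}$. For $q\le2$ it is McCarthy's inequality $\Tr(P+P')^{q/2}\le\Tr P^{q/2}+\Tr P'^{q/2}$ for positive semidefinite matrices \cite{Mc}. Given finitely many nonzero $y_i=T_i\psi_i$, put $c_i=\|T_i\|_{S_q}\|\psi_i\|_{C^\varrho}$ and rescale so that $\|T_i\|_{S_q}=c_i^{\tau/\bar q}$ and $\|\psi_i\|_{C^\varrho}=c_i^{\tau/2}$. Then $\sum_iy_i=T\psi$ with $\psi=(\psi_i)_i$. Both $\|T\|_{S_q}^{\bar q}$ and $\|\psi\|_{C^\varrho}^2$ are at most $\sum_ic_i^\tau$, which proves the claim. For a series, the quasi-norm of the tail tends to zero by \eqref{eq:basic}.

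(ii) Let $y=T\psi$. Split the singular value decomposition as $T=\sum_{i\ge0}T_i$, where $T_i$ contains the triplets with indices in $[2^i,2^{i+1})$. Put $t_i=\sigma_{2^i}(T)$ and omit the zero blocks. The ranges of all the maps $L(\xi)T_i$ span a space of dimension at most $N2^i$. Let $U_i$ be the orthogonal projector onto it. Then
\[
Ly=T'\psi',\qquad T'=[t_0U_0,t_1U_1,\dots],\qquad \psi'=(t_i^{-1}LT_i\psi)_i .
\]
Since $\sum_it_i^{-2}\|T_iz\|^2\le\|z\|^2$, (H1) gives $\|\psi'\|_{C^\varrho}\le C\|L\|_{C^\varrho}\|\psi\|_{C^\varrho}$. The blocks of $T'$ with $i<j$ have total rank at most $N(2^j-1)$. Hence the $N2^j$ singular values following this index are at most $(\sum_{i\ge j}t_i^2)^{1/2}\le C\sup_{i\ge j}2^{(i-j)\beta/2}t_i$. Therefore
\[
\|T'\|_{S_q}^q\le CN\sum_{j\ge0}2^j\sum_{i\ge j}2^{(i-j)/2}t_i^q\le CN\sum_{i\ge0}2^it_i^q\le CN\|T\|_{S_q}^q .
\]

(iii) We have $(T\psi)\odot(T'\psi')=\Delta(T\otimes T')(\psi\otimes\psi')$, where $\Delta$ extracts the diagonal and has norm one. This is the Khatri--Rao factorization that is used for computations in \cite[Sec.~5]{SV}. The claim follows from $\|T\otimes T'\|_{S_q}=\|T\|_{S_q}\|T'\|_{S_q}$ and (H1).

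(iv) Let $y=T\psi$ and let $T_\ell$ be a best rank-$\ell$ approximation of $T$, so that $\|T-T_\ell\|\le\ell^{-\beta}\|T\|_{S_q}$. By (H3), some $\psi_\ell$ with values in a space of dimension at most $\ell$ satisfies $\|\psi-\psi_\ell\|_{C^0}\le C\ell^{-\varrho/p}\|\psi\|_{C^\varrho}$. The function $T_\ell\psi+(T-T_\ell)\psi_\ell$ takes values in a space of dimension at most $2\ell$, and differs from $y$ by $(T-T_\ell)(\psi-\psi_\ell)$.
\end{proof}

Next, we reduce the problem to estimates for the explicit map
\[
\cN(v)=g(x^0+v)-g(x^0)-g'(x^0)v,\qquad \|x^0\|_V\le R,
\]
where $g'(x^0)$ is the diagonal Jacobian. The localization in the following proof is borrowed from \cite{CD}, and the dyadic blocks of data from \cite{LZ}. A fixed-point iteration takes the place of their power series.

\begin{proposition}[Reduction to the nonlinear term]\label{prop:transfer}
Let Assumptions~\ref{ass:data} and \ref{ass:wp} hold with $\gamma>\beta$. Suppose that there are a constant $C_0$ and a positive function $\varepsilon_0$ on $(0,\infty)$ such that, for every $\|x^0\|_V\le R$ and every $\eta>0$,
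\begin{align}
\|\cN(v)-\cN(v')\|_{V'}&\le C_0\varepsilon^\omega\|v-v'\|_V&&\text{if }\|v\|_V,\|v'\|_V\le\varepsilon\le1,\label{eq:N1}\\
\qn{\cN(y)}_{V'}^\tau&\le C_0\qn y_V^{(1+\omega)\tau}+\eta&&\text{if }\qn y_V\le1,\ \ \sup_\xi\|y(\xi)\|_V\le\varepsilon_0(\eta).\label{eq:N2}
\end{align}
Then $d_\ell(x)\le C\ell^{-\beta-\varrho/p}$ for all $\ell\ge1$. The constant depends only on $\nu,\beta,\gamma,\alpha,\Lambda,C_0,\varepsilon_0$, and on $p$ if $\varrho=\nu$.
\end{proposition}

\begin{proof}
Write $\cA=\sum_{i\ge0}\cB_i$ with $\cB_i=\cA_{2^{i+1}-1}-\cA_{2^i-1}$. The map $\cB_i$ takes values in a space of dimension at most $2^{i+2}$, and $\|\cB_i\|_{C^\varrho}\le2\Lambda2^{-i\gamma}$. Given $\zeta>0$, we cover $\Gamma$ by $J$ pieces, each containing a point $\xi^0$, such that on every piece
\begin{equation}\label{eq:patch}
\sum_{i\ge0}\big(2^{i\beta}\|\cB_i-\cB_i(\xi^0)\|_{C^\varrho}\big)^\tau\le\zeta^\tau .
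\end{equation}
If $\varrho=\nu$, the pieces are cubes $\xi^0+h[-1,1]^p$, which we rescale to $[-1,1]^p$ for the rest of the proof. The norms in \eqref{eq:patch} are then at most $Ch\Lambda2^{-i\gamma}$, and it suffices to take $h$ small. If $\varrho=0$, choose $i_0$ so that the terms with $i>i_0$ contribute at most $\zeta^\tau/2$ on all of $\Gamma$. Then cover the ranges of $\cB_0,\dots,\cB_{i_0}$ by small balls and intersect their preimages. The unit ball of any $N$-dimensional normed space is covered by $(1+2/r)^N$ balls of radius $r$. Thus, in both cases, $J$ is bounded in terms of $\zeta$ and the quantities listed in the statement.

Fix a piece and set $x^0=x(\xi^0)$ and $H=A(\xi^0)+g'(x^0)$. Monotonicity gives $\|H^{-1}\|_{V'\to V}\le1/\alpha$. The function $x^0+y$ solves \eqref{eq:system} if and only if
\[
y=\Phi(y)\coloneqq H^{-1}\big(f(y)-\cN(y)\big),\qquad f(y)\coloneqq b-b(\xi^0)-(A-A(\xi^0))(x^0+y).
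\]
Since $\tau\le1$, \eqref{eq:patch} implies $\|\cA-\cA(\xi^0)\|_{C^0}\le\zeta$. Using also Lemma~\ref{lem:calc}(i)--(ii), with the blocks of $b$ regarded as linear maps from $\R$ to $V'$, we obtain
\[
\sup_\xi\|f(y)(\xi)\|_{V'}\le(R+1)\zeta,\qquad \qn{f(y)}_{V'}^\tau\le C_1\zeta^\tau\qquad\text{if }\qn y_V\le1.
\]
We now choose $\delta\in(0,1]$, $\eta$, $\varepsilon\in(0,1]$ and $\zeta$, in this order, so that
\begin{gather*}
C_0\delta^{\omega\tau}\le\alpha^\tau/3,\qquad \eta=(\alpha\delta)^\tau/3,\qquad \varepsilon\le\varepsilon_0(\eta),\qquad C_0\varepsilon^\omega\le\alpha/4,\\
C_1\zeta^\tau\le\eta,\qquad (R+1)\zeta\le\alpha\varepsilon/4 .
\end{gather*}
By \eqref{eq:N1} and $\cN(0)=0$, for each fixed $\xi$ the map $\Phi$ sends the ball of radius $\varepsilon$ in $V$ into itself, with Lipschitz constant at most $(\zeta+C_0\varepsilon^\omega)/\alpha\le1/2$. The iterates $y^0=0$, $y^{i+1}=\Phi(y^i)$ therefore stay in this ball and converge uniformly to $x-x^0$. Moreover, if $\qn{y^i}_V\le\delta$, then \eqref{eq:N2} gives
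\[
\qn{y^{i+1}}_V^\tau\le\alpha^{-\tau}\big(C_1\zeta^\tau+C_0\delta^{(1+\omega)\tau}+\eta\big)\le\delta^\tau .
\]
By induction and Lemma~\ref{lem:calc}(iv), $d_{2\ell}(y^i)\le C\ell^{-\beta-\varrho/p}$ for all $i$. This bound passes to the uniform limit $x-x^0$.

Adding the subspaces of all the pieces and the vectors $x^0$ yields $d_{J(2\ell+1)}(x)\le C\ell^{-\beta-\varrho/p}$. The claim follows because the widths are nonincreasing and bounded by $R$.
\end{proof}

It remains to verify \eqref{eq:N2}. Lemma~\ref{lem:calc}(iii) takes care of the Taylor polynomial of $g$. For the remainder, we assign an amplitude to each coordinate. The next lemma is a change of density in the spirit of Maurey \cite{Ma} and Lewis \cite{Le}.

\begin{lemma}\label{lem:density}
Let $q=2/(\nu-1)$, and let $T\colon Z\to(\R^m,\|\cdot\|_2)$ satisfy $\|T\|_{S_q}<1$. Then there are $a_1,\dots,a_m>0$ with $\sum_ja_j^2=1$ such that
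\[
\sum_{j=1}^ma_j^2\,\big|(Tz)_j/a_j\big|^{2\nu}\le\|z\|^{2\nu}\qquad\text{for all }z\in Z.
\]
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ so that $P=(TT^*+\epsilon I)^{1/2}$ has $\|P\|_{S_q}=1$. Then $T=PU$ with $\|U\|\le1$. The positive definite matrix $S=P^{q/2}$ satisfies $\|S\|_\F=1$ and $P=S^{\nu-1}$. Let $a_j$ be the Euclidean norm of its $j$-th row, let $D=\diag(a_j)$, and let $\mu$ be the probability measure on $\{1,\dots,m\}$ with masses $a_j^2$.

Consider the analytic family $w\mapsto D^{-1}S^w$ of operators on Euclidean $\mathbb C^m$, which is bounded on the strip $0\le\operatorname{Re}w\le1$. For $\operatorname{Re}w=0$ the matrix $S^w$ is unitary, so $D^{-1}S^w$ is an isometry into $L^2(\mu)$. For $\operatorname{Re}w=1$ it is a contraction into $L^\infty(\mu)$, by the Cauchy--Schwarz inequality. Stein's interpolation theorem \cite{St} states that $D^{-1}S^\vartheta$ is then a contraction into $L^{2/(1-\vartheta)}(\mu)$ for $0<\vartheta<1$. We take $\vartheta=1-1/\nu$, for which this space is $L^{2\nu}(\mu)$. Since $\nu-1\ge\vartheta$ and $\|S\|\le1$, the map $D^{-1}T=D^{-1}S^\vartheta\,S^{\nu-1-\vartheta}U$ is a contraction into $L^{2\nu}(\mu)$ as well.
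\end{proof}

\begin{proposition}[Componentwise nonlinearities]\label{prop:nonlinear}
Let Assumption~\ref{ass:g} hold and let $\beta=(\nu-1)/2$. Then \eqref{eq:N1} holds with $C_0=M$, and
\[
\qn{\cN(y)}_{V'}\le CM\qn y_V^{1+\omega}\qquad\text{if }\qn y_V\le1.
\]
The constant $C$ depends only on $\nu$, and on $p$ if $\varrho=\nu$.
\end{proposition}

\begin{proof}
Since $K\succeq I$, we have $\|v\|_{V'}\le\|v\|_2\le\|v\|_V$. It is therefore enough to prove both estimates in the Euclidean norm, for $|x_j^0|\le R$. The first follows from $|g_j'(x_j^0+t)-g_j'(x_j^0)|\le M|t|^\omega$ for $|t|\le1$. For the second, write
\begin{equation}\label{eq:taylor}
\cN(y)=\sum_{i=2}^k\frac1{i!}\diag\big(g_j^{(i)}(x_j^0)\big)\,y^{\odot i}+\cR(y),\qquad \cR(y)_j=r_j(y_j),
\end{equation}
where $r_j$ is the Taylor remainder on $[-1,1]$. By Lemma~\ref{lem:calc}(iii), the $i$-th term of the sum has quasi-norm at most $CM\qn y_2^i$. By Lemma~\ref{lem:calc}(i), it remains to show that
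\begin{equation}\label{eq:rem}
\qn{\cR(y)}_2\le CM\qn y_2^\nu .
\end{equation}

Extend $r_j$ to $\R$ by continuing $r_j^{(k)}$ as a constant on each side of $[-1,1]$. Given $\delta>\qn y_2$, write $y=\delta T\psi$ with $\|T\|_{S_q}<1$ and $\|\psi\|_{C^\varrho}\le1$. Let $a_j$, $D$ and $\mu$ be as in Lemma~\ref{lem:density} and its proof. The function $u=D^{-1}T\psi$, with values in $L^{2\nu}(\mu)$, then has $C^\varrho$ norm at most one. Set
\[
G_j(t)=(\delta a_j)^{-\nu}r_j(\delta a_jt),\qquad G(v)=(G_j(v_j))_{j=1}^m .
\]
This scaling preserves the H\"older constant of the $k$-th derivative, and the derivatives of order $0,\dots,k$ vanish at zero. Hence
\[
|G_j^{(k)}(t)-G_j^{(k)}(t')|\le M|t-t'|^{\nu-k},\qquad |G_j^{(i)}(t)|\le M|t|^{\nu-i}\quad(0\le i\le k).
\]
H\"older's inequality, with all norms on the right taken in $L^{2\nu}(\mu)$, gives
\begin{align*}
\|D^iG(v)[h_1,\dots,h_i]\|_{L^2(\mu)}&\le M\|v\|^{\nu-i}\|h_1\|\cdots\|h_i\|,\\
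\|(D^kG(v)-D^kG(v'))[h_1,\dots,h_k]\|_{L^2(\mu)}&\le M\|v-v'\|^{\nu-k}\|h_1\|\cdots\|h_k\|,
\end{align*}
where $D^iG$ denotes the $i$-th derivative. Thus $G$ has $C^\nu$ norm at most $M$ as a map from the unit ball of $L^{2\nu}(\mu)$ to $L^2(\mu)$. By (H2), the function $\psi'=(a_jG_j(u_j))_j$, with values in Euclidean $\R^m$, satisfies $\|\psi'\|_{C^\varrho}\le CM$. Finally,
\[
\cR(y)=\delta^\nu\diag(a_j^{\nu-1})\,\psi',\qquad \|\diag(a_j^{\nu-1})\|_{S_q}^q=\sum_ja_j^2=1 .
\]
Letting $\delta\downarrow\qn y_2$ proves \eqref{eq:rem}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:g} hold with $\nu>1$, $\varrho\in\{0,\nu\}$ and $\gamma>(\nu-1)/2$. Then, for all $\ell\ge1$,
\[
d_\ell(x)\le C\ell^{-\frac{\nu-1}2-\frac\varrho p}.
\]
Consequently, for any $n$ samples there is a matrix $\widetilde X$ of rank at most $\ell$ with
\[
\|K^{1/2}(X-\widetilde X)\|_\F\le C\sqrt n\,\ell^{-\frac{\nu-1}2-\frac\varrho p},\qquad\text{and}\qquad
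\sigma_\ell(X)\le\sigma_\ell(K^{1/2}X)\le C\sqrt n\,\ell^{-\frac\nu2-\frac\varrho p}.
\]
The constant depends only on $\nu,\gamma,\alpha,\Lambda,M$, and on $p$ if $\varrho=\nu$.
\end{theorem}

\begin{proof}
Take $\beta=(\nu-1)/2$. Proposition~\ref{prop:nonlinear} verifies \eqref{eq:N1} and \eqref{eq:N2} with $\varepsilon_0\equiv1$, so Proposition~\ref{prop:transfer} gives the first claim. The others follow from \eqref{eq:EY}, the monotonicity of the singular values, and $\sigma_1(K^{1/2}X)\le\sqrt nR$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Thm.~3.2]{SV}, the theorem applies with $K=I$ and $\varrho=\nu$ for every $\nu$. It yields \eqref{eq:SV} as soon as \eqref{eq:threshold} holds, and the nonlinearity enters the constant only through $M$. For $\varrho=0$, applying the theorem with smoothness $2\beta+1$ gives $d_\ell(x)\le C\ell^{-\beta}$ for every $0<\beta<\gamma$ with $\beta\le(\nu-1)/2$. Hence $2\gamma+1$ derivatives of $g$ give all the rates that \cite[Thm.~1.1]{LZ} derives from holomorphy.
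\end{remark}

\section{Finite element discretizations}\label{sec:fem}
The nonlinear experiments in \cite{SV} concern the equation
\begin{equation}\label{eq:pde}
-\nabla\cdot(a(\cdot,\xi)\nabla u)+\phi(u)=f(\cdot,\xi)\quad\text{in }\cD,\qquad u=0\quad\text{on }\partial\cD,
\end{equation}
with $\cD=(0,1)^2$ and $\phi(t)=t^3$, discretized by piecewise linear elements with mass lumping. The stiffness matrix does not satisfy $K\succeq I$ on fine meshes, and rescaling the unknowns to enforce this inflates $M$. We therefore replace Assumption~\ref{ass:g} by the following one.

\begin{assumption}[Lumped finite elements]\label{ass:fem}
Either $d=2$, or $d=3$ and $\nu<5$. The polytope $\cD\subset(0,1)^d$ carries a conforming simplicial mesh whose elements have diameter at most $h\le1$ and contain balls of radius $c_0h$. With $\varphi_1,\dots,\varphi_m$ the hat functions of the interior nodes $z_1,\dots,z_m$,
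\[
K_{ij}=\int_\cD\nabla\varphi_i\cdot\nabla\varphi_j,\qquad w_j=\int_\cD\varphi_j,\qquad g_j(t)=w_j\phi(t).
\]
Moreover, $|\phi^{(i)}(0)|\le M$ for $0\le i\le k$, and $|\phi^{(k)}(t)-\phi^{(k)}(t')|\le M|t-t'|^{\nu-k}$ on $\R$.
\end{assumption}

We write $W=\diag(w_j)$. The assumption covers $|t|^{\nu-1}t$, $\max(t,0)^\nu$ and polynomials of degree at most $\nu$. For \eqref{eq:pde}, the pair $(A,b)$ depends linearly on $(a,f)$, with $\|A\|_{V\to V'}\le\|a\|_{L^\infty}$ and $\|b\|_{V'}\le\|f\|_{H^{-1}}$. Hence Assumption~\ref{ass:data} with $\varrho=0$ holds uniformly in $h$ whenever the data $(a,f)$ have widths $O(N^{-\gamma})$ in $L^\infty\times H^{-1}$ and are bounded there. No spatial regularity is involved.

\begin{proposition}[Lumped nonlinearities]\label{prop:fem}
Let Assumption~\ref{ass:fem} hold, and let $\varrho=0$ and $\frac12\le\beta<(\nu+1)/d$. Then \eqref{eq:N1} and \eqref{eq:N2} hold, with $C_0$ and $\varepsilon_0$ depending only on $d,\nu,\beta,c_0,M,R$.
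\end{proposition}

The proof is given in Appendix~\ref{app}. It expands $\phi$ around averages of the solution over dyadic cubes, and treats these averages as arbitrary functions of $\xi$.

\begin{theorem}\label{thm:fem}
Let Assumptions~\ref{ass:data}, \ref{ass:wp} and \ref{ass:fem} hold with $\varrho=0$ and $\gamma>\frac12$. Then, for every $0<\beta<\min\{\gamma,(\nu+1)/d\}$ and all $\ell\ge1$,
\[
d_\ell(x)\le C\ell^{-\beta},\qquad \sigma_\ell(K^{1/2}X)\le C\sqrt n\,\ell^{-\beta-1/2}.
\]
The constant depends only on $d,\nu,\beta,\gamma,\alpha,\Lambda,M,c_0$. In particular, it is independent of the mesh size and of the number of parameters.
\end{theorem}

\begin{proof}
Both $\gamma$ and $(\nu+1)/d$ exceed $\frac12$, so we may assume $\beta\ge\frac12$. Combine Propositions~\ref{prop:transfer} and \ref{prop:fem} with \eqref{eq:EY}.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}
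All examples in this section use the nonlinearity
\[
\phi_\Omega(t)=t+\tfrac1{16}\Omega^{-\nu}\sin(\Omega t),\qquad\Omega\ge1 .
\]
It is entire, and $\phi_\Omega'\ge15/16$. Its derivatives of order $1,\dots,k$ and the H\"older constant of $\phi_\Omega^{(k)}$ are bounded by $2$ on $\R$. The sine of a vector or matrix is taken entrywise. For an integer $N\ge1$, we use as samples the $n=(2N+2)^p$ points of
\[
\Gamma_N=\{i/(N+1):i\in\mathbb Z,\ -N\le i\le N+1\}^p .
\]

\begin{lemma}\label{lem:sine}
Let $\cI\subset\{1,\dots,N\}^p$, and let $Y\in\R^{\cI\times\Gamma_N}$ satisfy
\[
\sum_{\jb\in\cI}|Y_{\jb,\xi}-\sin(\pi\jb\cdot\xi)|^2\le|\cI|/32\qquad\text{for all }\xi\in\Gamma_N.
\]
Then $\sigma_i(Y)\ge\sqrt n/3$ for $1\le i\le|\cI|/2$.
\end{lemma}

\begin{proof}
Put $Y_0=(\sin(\pi\jb\cdot\xi))_{\jb,\xi}$. The functions $e^{\pm\mathrm i\pi\jb\cdot\xi}$, $\jb\in\cI$, are distinct characters of $(\mathbb Z/(2N+2)\mathbb Z)^p$, so $Y_0Y_0^\top=\frac n2I$. Since $\|Y-Y_0\|_\F^2\le n|\cI|/32$ and $|\cI|-i+1\ge|\cI|/2$, we have $\sigma_{|\cI|-i+1}(Y-Y_0)\le\sqrt n/4$. Weyl's inequality gives $\sigma_i(Y)\ge\sqrt{n/2}-\sqrt n/4\ge\sqrt n/3$.
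\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\nu>1$ and $\gamma>0$. In each of the following cases, for every $\ell\ge1$ there are a system and samples satisfying the stated bound. The matrix $A$ is constant and symmetric, $b$ is linear, and $g$ is entire. Assumptions~\ref{ass:data} and \ref{ass:wp} hold for both values of $\varrho$. The constant $c>0$ and the constants in all the assumptions are independent of $\ell$.
\begin{itemize}
\item[(a)] For any $p\ge1$, Assumption~\ref{ass:g} holds with $K=I$, and $\sigma_\ell(X)\ge c\sqrt n\,\ell^{-\frac\nu2-\frac\nu p}$.
\item[(b)] For $p=d=2$, or $p=d=3$ and $\nu<5$, Assumption~\ref{ass:fem} holds, and $\sigma_\ell(K^{1/2}X)\ge c\sqrt n\,\ell^{-\frac12-\frac{\nu+1}d}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $N$ be the least integer with $m\coloneqq N^p\ge2(\ell+p)$, and index the coordinates by $\cI=\{1,\dots,N\}^p$. Set
\[
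\Omega=\pi N\sqrt m,\qquad A=I,\qquad g_\jb=\phi_\Omega,\qquad b_\jb(\xi)=2\pi\,\jb\cdot\xi/\Omega .
\]
The data lie in a space of dimension at most $p+1$, and $\|\cA\|_{C^\nu}\le2p+1$. The assumptions therefore hold with $\alpha=1$, $\Lambda=(2p+1)(p+1)^\gamma$ and $M=\Lambda+2$. The equation reads
\[
x=\tfrac12b-\tfrac1{32}\Omega^{-\nu}\sin(\Omega x).
\]
Thus $|\Omega x_\jb(\xi)-\pi\jb\cdot\xi|\le1/32$, and Lemma~\ref{lem:sine} applies to $\sin(\Omega X)$. The samples of $b$ form a matrix of rank at most $p$, so
\[
\sigma_\ell(X)\ge\tfrac1{32}\Omega^{-\nu}\sigma_{\ell+p}(\sin(\Omega X))\ge\tfrac1{96}\sqrt n\,\Omega^{-\nu}.
\]
Since $\Omega\le C\ell^{1/2+1/p}$, the claim follows.

(b) Let $N$ be the least multiple of $4$ with $(N/2)^d\ge2(\ell+d)$. Use the standard uniform triangulation of $(0,1)^d$ with nodes $z_\jb=\jb/N$. Then $m=(N-1)^d$, $W=N^{-d}I$ and $C^{-1}N^{-d}I\preceq K\preceq CN^{2-d}I$. Fix a Lipschitz function $\chi$ that vanishes on the boundary and equals one on $[\frac14,\frac34]^d$. Set
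\[
\Omega=\pi N,\qquad A=K,\qquad\phi=\phi_\Omega,\qquad x^*_\jb(\xi)=\chi(z_\jb)\,z_\jb\cdot\xi,\qquad b=(K+W)x^* .
\]
The vector $x^*(\xi)$ interpolates a uniformly Lipschitz function, so $\|b(\xi)\|_{V'}\le C\|x^*(\xi)\|_V\le C$ on $\Gamma$. As in (a), the assumptions hold uniformly in $N$. The equation reads
\begin{equation}\label{eq:lowerfem}
(K+W)(x-x^*)=-\tfrac1{16}\Omega^{-\nu}N^{-d}\sin(\Omega x).
\end{equation}
Let $\cI=\{N/4,\dots,3N/4\}^d$, so that $|\cI|\ge m/8$ and $|\cI|\ge2(\ell+d)$. Since $K+W\succeq N^{-d}I$, we have $\|\Omega(x-x^*)\|_2^2\le m/256\le|\cI|/32$. Also, $\Omega x^*_\jb=\pi\jb\cdot\xi$ for $\jb\in\cI$. Lemma~\ref{lem:sine}, applied to these rows, gives $\sigma_{\ell+d}(\sin(\Omega X))\ge\sqrt n/3$. The samples of $x^*$ form a matrix of rank at most $d$, and $\|(K+W)K^{-1/2}\|\le CN^{1-d/2}$. Hence \eqref{eq:lowerfem} yields
\[
\sigma_\ell(K^{1/2}X)\ge cN^{d/2-1}\,\Omega^{-\nu}N^{-d}\sqrt n= c'\sqrt n\,N^{-\nu-1-d/2}.
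\]
Since $N\le C\ell^{1/d}$, the claim follows.
\end{proof}

By \eqref{eq:EY}, whose first inequality holds for every $\widetilde X$ of rank at most $\ell$, all three bounds of Theorem~\ref{thm:main} are sharp for $\varrho=\nu$. This proves the necessity of \eqref{eq:threshold}. Since $p$ is arbitrary in (a), the exponents for $\varrho=0$ cannot be increased either, however large $\gamma$ is. Finally, we show that the approximant of \cite{SV} does not attain these rates.

\begin{proposition}[Chebyshev approximants]
Fix $p$, $\nu>1$ and $\gamma$. For every $\ell\ge2$ there is a system satisfying Assumptions~\ref{ass:data}--\ref{ass:g}, with the constants of Theorem~\ref{thm:lower}(a), such that every combination $\widetilde x$ of $\ell$ tensor-product Chebyshev polynomials satisfies
\[
\|x-\widetilde x\|_{L^2}\ge c\,\ell^{-\nu/p}(\log\ell)^{-\nu}.
\]
Here $L^2$ refers to the Chebyshev probability measure on $\Gamma$, and $c=c(p,\nu)>0$.
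\end{proposition}

\begin{proof}
Take $m=1$, $A=K=1$, $g=\phi_\Omega$ and $b=2\Sigma$, where $\Sigma=\xi_1+\dots+\xi_p$. As above,
\[
x=\Sigma-\tfrac1{32}\Omega^{-\nu}\big(\sin(\Omega\Sigma)+e\big),\qquad |e|\le1/32.
\]
Substitute $\xi_i=\cos\theta_i$. We use the following facts about Bessel functions \cite{Wa}: $e^{\mathrm i\Omega\cos\theta}=\sum_j\mathrm i^jJ_j(\Omega)e^{\mathrm ij\theta}$, $J_0(2\Omega\sin(\theta/2))=\sum_jJ_j(\Omega)^2e^{\mathrm ij\theta}$, and $|J_0(t)|\le\min\{1,|t|^{-1/2}\}$. By the first, the Fourier coefficient of $\sin(\Omega\Sigma)$ with index $\jb$ has modulus at most $\prod_i|J_{j_i}(\Omega)|$. By the other two and Parseval's identity, $\sum_jJ_j(\Omega)^4\le C\Omega^{-1}\log\Omega$ for $\Omega\ge2$. Also, $\|\sin(\Omega\Sigma)\|_{L^2}^2=\frac12(1-J_0(2\Omega)^p)\ge\frac14$.

The function $\widetilde x-\Sigma$ involves at most $2^p(\ell+p)$ Fourier modes. By the Cauchy--Schwarz inequality, these modes contribute at most $\big(2^p(\ell+p)(C\Omega^{-1}\log\Omega)^p\big)^{1/2}$ to $\|\sin(\Omega\Sigma)\|_{L^2}^2$. This is at most $3/16$ if $\Omega=C'\ell^{1/p}\log\ell$ with $C'=C'(p)$ large. Hence $\|x-\widetilde x\|_{L^2}\ge\frac1{32}\Omega^{-\nu}(\frac14-\frac1{32})$.
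\end{proof}

\section{Conclusions}\label{sec:concl}
For parametrized systems with a monotone componentwise nonlinearity of class $C^\nu$, the worst-case decay of $\sigma_\ell(X)/\sqrt n$, uniformly in the size of the system, has exact order $\ell^{-\nu/2-\nu/p}$. Low-rank approximation thus converges at a rate bounded away from zero as $p$ grows, while the rate of Chebyshev approximation tends to zero. For lumped finite element systems, the corresponding critical exponent is $1/2+(\nu+1)/d$.

Three questions remain open. First, our constants come from a covering argument and can be large. Second, we do not know whether Theorem~\ref{thm:fem} holds at the endpoint $\beta=(\nu+1)/d$, and it does not cover $d=3$ with $\nu\ge5$. Third, the results concern the existence of accurate approximants, and do not show that the Riemannian methods of \cite{SV} find them.

\appendix
\section{Proof of Proposition~\ref{prop:fem}}\label{app}
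Constants depend only on $d,\nu,\beta,c_0,M,R$. We identify $v\in\R^m$ with its finite element function, extended by zero to $\R^d$, so that $\|v\|_V=\|\nabla v\|_{L^2}$. Take $\kappa=6$ if $d=3$, and $\kappa$ large and finite if $d=2$, so that
\begin{equation}\label{eq:kappa}
\kappa>\nu+1,\qquad \frac1\tau=\beta+\frac12<1-\frac1\kappa+\frac\nu d .
\end{equation}
For a set $Q$, put $|v|_{r,Q}=(\sum_{z_j\in Q}w_j|v_j|^r)^{1/r}$, and omit $Q$ when the sum runs over all nodes. The argument is a multilevel piecewise polynomial approximation in the tradition of Birman and Solomyak \cite{BS}, with polynomials in the value of the solution. It has four steps.

\paragraph{Step 1: a hierarchy of clusters.}
Define $L\ge1$ by $2^{-L}<h\le2^{1-L}$. For $0\le\lambda<L$, let $\cP_\lambda$ consist of the half-open dyadic cubes $Q\subset[0,1)^d$ of side $2^{-\lambda}$. For such a cube, let $v_Q$ be the mean of $v$ over $Q$, and let $Q^*$ be the concentric cube of triple side. Let $\cP_L$ consist of the singletons $Q=\{z_j\}$, with $v_Q=v_j$. For $\lambda\ge1$, each $Q\in\cP_\lambda$ lies in a unique parent $\widehat Q\in\cP_{\lambda-1}$. For singletons we set $Q^*=(\widehat Q)^*$.

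A cube of side $t\ge h$ contains at most $C(t/h)^d$ nodes. Therefore $|\cP_\lambda|\le C2^{d\lambda}$, and the sets $Q^*$ of any one level have bounded overlap. For $Q\in\cP_\lambda$, $t=2^{-\lambda}$ and $2\le r\le\kappa$, we have
\begin{gather}
\sum_{z_j\in Q}w_j\le Ct^d,\qquad |v|_r\le C\|v\|_V,\qquad |v_Q|\le Ct^{-d/2}\|v\|_V,\label{eq:global}\\
|v-v_Q|_{r,Q}\le Ct^{\frac dr+1-\frac d2}\|\nabla v\|_{L^2(Q^*)},\qquad |v_Q-v_{\widehat Q}|\le Ct^{1-\frac d2}\|\nabla v\|_{L^2(Q^*)},\label{eq:local}
\end{gather}
the last for $\lambda\ge1$. To see this, note that $w_j$ is comparable to $h^d$. By equivalence of norms for affine functions, for any constant $c$ the quantity $w_j|v_j-c|^r$ is bounded by $C\int|v-c|^r$ over any element with vertex $z_j$. The Sobolev inequality then gives \eqref{eq:global}. If $Q$ is a cube, $Q^*$ contains $\widehat Q$ and all elements with a vertex in $Q$, so \eqref{eq:local} follows from the scaled Sobolev--Poincar\'e inequality on $Q^*$. For a singleton, the first bound in \eqref{eq:local} is trivial, and the second follows from the first one applied to $\widehat Q$ with $r=2$.

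\paragraph{Step 2: polynomial terms.}
Assumption~\ref{ass:fem} implies $|\phi^{(i)}(t)|\le C(1+|t|)^{\nu-i}$ for $i\le k$, and $|\phi'(c+t)-\phi'(c)|\le C(1+|c|+|t|)^{\nu-1-\omega}|t|^\omega$. H\"older's inequality and \eqref{eq:global} with $r=\nu+1$ give $\|D\cN(v)\|_{V\to V'}\le C\|v\|_V^\omega$ for $\|v\|_V\le1$. This proves \eqref{eq:N1}.

Since $q\le2$ and $\varrho=0$, inequality \eqref{eq:row} and the singular value decomposition show that
\begin{equation}\label{eq:columns}
\qn y_E^q=\inf\Big\{\sum_a\|v^a\|_E^q\ :\ y=\sum_av^a\psi_a,\ \ \sup_\xi\sum_a\psi_a(\xi)^2\le1\Big\}.
\end{equation}
The family of products $\psi_{a_1}\cdots\psi_{a_i}$ again has squares summing to at most one. Hence $\qn{B(y,\dots,y)}_{V'}\le\|B\|\,\qn y_V^i$ for every $i$-linear map $B\colon V^i\to V'$. In particular, for $0\le i\le k$ and fixed vectors $c,f$ with $|c_j|\le|f_j|^{\nu-i}$, H\"older's inequality gives
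\begin{equation}\label{eq:multi}
\qn{W(c\odot y^{\odot i})}_{V'}\le C|f|_{\nu+1}^{\nu-i}\qn y_V^i .
\end{equation}
With $f_j=C(1+|x_j^0|)$, the polynomial terms in \eqref{eq:taylor} thus have quasi-norm at most $C\qn y_V^2$ when $\qn y_V\le1$. It remains to show that $\qn{\cR(y)}_{V'}^\tau\le\eta$ if $\qn y_V\le1$ and $\sup_\xi\|y(\xi)\|_V\le\varepsilon$, for some $\varepsilon=\varepsilon_0(\eta)\le1$.

\paragraph{Step 3: changing the expansion point on one cluster.}
Let $\pi_c$ be the Taylor polynomial of $\phi$ of degree $k$ at $c$. Taylor's theorem applied to $\phi^{(i)}$ gives
\begin{equation}\label{eq:shift}
\pi_c(t)-\pi_{c'}(t)=\sum_{i=0}^k\frac{\phi^{(i)}(c)-\pi_{c'}^{(i)}(c)}{i!}\,(t-c)^i,\qquad |\phi^{(i)}(c)-\pi_{c'}^{(i)}(c)|\le M|c-c'|^{\nu-i}.
\end{equation}
Put $u=x^0+y$. By \eqref{eq:columns}, $u=\sum_av^a\psi_a$ with $\sum_a\|v^a\|_V^q\le C$ and $\sum_a\psi_a^2\le1$. Define
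\[
e_Q=\Big(\sum_a\|\nabla v^a\|_{L^2(Q^*)}^q\Big)^{1/q}.
\]
Minkowski's inequality with exponent $2/q\ge1$ and the bounded overlap give the first bound below. The second follows from \eqref{eq:local}, the Cauchy--Schwarz inequality and $q\le2$:
\begin{equation}\label{eq:eQ}
\sum_{Q\in\cP_\lambda}e_Q^2\le C,\qquad \|u_Q-u_{\widehat Q}\|_{C^0}\le Ct^{1-d/2}e_Q,\qquad t=2^{-\lambda}.
\end{equation}
Let $W_Q$ be $W$ with the entries of the nodes outside $Q$ set to zero. For $0\le i\le k$ and $\|v\|_V\le1$, H\"older's inequality and \eqref{eq:global}--\eqref{eq:local} yield
\begin{align*}
\Big|\sum_{z_j\in Q}w_jv_j\prod_{l=1}^i(v_j^{a_l}-v_Q^{a_l})\Big|
&\le Ct^{d(1-\frac{i+1}\kappa)}|v|_\kappa\prod_{l=1}^i|v^{a_l}-v_Q^{a_l}|_{\kappa,Q}\\
&\le Ct^{d-\frac d\kappa}\prod_{l=1}^i\big(t^{1-\frac d2}\|\nabla v^{a_l}\|_{L^2(Q^*)}\big).
\end{align*}
Expanding the power and using \eqref{eq:columns}, we get $\qn{W_Q(u-u_Q)^{\odot i}}_{V'}\le Ct^{d-d/\kappa}(t^{1-d/2}e_Q)^i$. Multiplication by a scalar function of $\xi$ increases the quasi-norm by at most the supremum of its modulus. By \eqref{eq:shift}, every bounded $c\colon\Gamma\to\R$ therefore satisfies
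\begin{equation}\label{eq:cluster}
\qn{W_Q(\pi_{u_Q}(u)-\pi_c(u))}_{V'}\le Ct^{d-\frac d\kappa}\max_{0\le i\le k}\|u_Q-c\|_{C^0}^{\nu-i}\,\big(t^{1-\frac d2}e_Q\big)^i,
\end{equation}
where the polynomials act componentwise.

\paragraph{Step 4: summation over the levels.}
Define
\[
F_\lambda=\sum_{Q\in\cP_\lambda}W_Q\,\pi_{u_Q}(u),\qquad F_\lambda^0=\sum_{Q\in\cP_\lambda}W_Q\,\pi_{x_Q^0}(u).
\]
Then $F_L=g(u)$, and $F_L^0$ is the Taylor polynomial of $g$ at $x^0$, evaluated at $u$. For any $0\le\lambda\le L$,
\[
\cR(y)=(F_L-F_\lambda)+(F_\lambda-F_\lambda^0)+(F_\lambda^0-F_L^0).
\]

For the first term, put $\theta=d-d/\kappa+\nu(1-d/2)$. This equals $2-2/\kappa$ if $d=2$ and $(5-\nu)/2$ if $d=3$, so it is positive. For $1\le\lambda'\le L$ and $t=2^{-\lambda'}$, apply \eqref{eq:cluster} with $c=u_{\widehat Q}$. Lemma~\ref{lem:calc}(i), \eqref{eq:eQ} and H\"older's inequality over the at most $Ct^{-d}$ clusters give
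\[
\qn{F_{\lambda'}-F_{\lambda'-1}}_{V'}^\tau\le Ct^{\theta\tau}\sum_{Q\in\cP_{\lambda'}}e_Q^{\nu\tau}\le Ct^{\theta\tau-d\max\{0,1-\nu\tau/2\}}=Ct^{\theta_1}.
\]
Here $\theta_1=\min\{\theta\tau,\ \tau(d-d/\kappa+\nu)-d\}$, which is positive by \eqref{eq:kappa}. Summing over $\lambda'>\lambda$ yields
\begin{equation}\label{eq:I1}
\qn{F_L-F_\lambda}_{V'}^\tau\le C2^{-\lambda\theta_1}.
\end{equation}

For the second term, \eqref{eq:global} gives $\|u_Q-x_Q^0\|_{C^0}\le C2^{\lambda d/2}\varepsilon$. Applying \eqref{eq:cluster} with $c=x_Q^0$ and summing over $\cP_\lambda$, we find
\begin{equation}\label{eq:I2}
\qn{F_\lambda-F_\lambda^0}_{V'}^\tau\le C2^{C\lambda}\varepsilon^{(\nu-k)\tau}.
\end{equation}

For the third term, set $f_j=x_j^0-x_Q^0$ for $z_j\in Q\in\cP_\lambda$. By \eqref{eq:local}, the bounded overlap and $\nu+1\ge2$, we have $|f|_{\nu+1}\le C2^{-\lambda\theta_2}$ with $\theta_2=\frac d{\nu+1}+1-\frac d2>0$. By \eqref{eq:shift} with $c=x_j^0$ and $c'=x_Q^0$, the difference $F_L^0-F_\lambda^0$ is a sum of terms $W(c^i\odot y^{\odot i})$, $0\le i\le k$, with fixed vectors $c^i$ satisfying $|c_j^i|\le M|f_j|^{\nu-i}$. Hence \eqref{eq:multi} gives
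\begin{equation}\label{eq:I3}
\qn{F_\lambda^0-F_L^0}_{V'}^\tau\le C2^{-\lambda\theta_2(\nu-k)\tau}.
\end{equation}

Given $\eta$, choose an integer $\lambda_0\ge0$ for which the right-hand sides of \eqref{eq:I1} and \eqref{eq:I3} are at most $\eta/3$. Then choose $\varepsilon$ so that the right-hand side of \eqref{eq:I2} is at most $\eta/3$ for all $\lambda\le\lambda_0$. Neither choice depends on $h$. Finally, take $\lambda=\min\{\lambda_0,L\}$, noting that the first and third terms vanish if $\lambda=L$. In both cases $\qn{\cR(y)}_{V'}^\tau\le\eta$, which proves \eqref{eq:N2}.\qed

\end{document}
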